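# Thompson Sampling in Misspecified Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *latent bandit*, the agent is handed a reward model for each of $m$ latent states and must find out online which one applies. If the model is accurate only to within $\varepsilon$, an upper confidence bound (UCB) algorithm is known to lose at most an extra $2\varepsilon$ per round. We ask what Thompson sampling loses on the same model, and determine the answer up to constant factors. With i.i.d. contexts and a horizon $n$ long enough for the error to matter, its worst-case regret per round is of order $\min\{1,\varepsilon\sqrt{m\kappa}\}$, where $\kappa$ solves $(em/\kappa)^\kappa\approx n\varepsilon^2$ and is capped at $m$. Thompson sampling thus amplifies model error by $\sqrt m$ at first, deteriorates as it collects more data, and stops deteriorating at a factor of $m$. With arbitrary contexts, two states and a vanishing error already cause linear regret.

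## 1 Introduction

Recommender systems often sort their users into a few types and fit a reward model for each type from logged data. When a new user arrives, the system only has to work out the type. *Latent bandits* [1, 2] formalize this online problem. The offline model is never exact, so an algorithm that relies on it should tolerate small errors.

Hong et al. [2] study this issue for both UCB and Thompson sampling (TS). Given an exact model with $m$ states, their algorithms `mUCB` and `mTS` share an $O(\sqrt{mn\log n})$ regret bound, which is Bayesian for `mTS`. Given a model with error $\varepsilon$, their algorithm `mmUCB` pays an extra $2n\varepsilon$. So does `mmTS`, but only on average over a known prior from which the true model is drawn. One case is left without analysis: `mTS` run on a point estimate that is slightly wrong. This is the simplest way to deploy TS, and it appears in their experiments, where its performance drops as model noise grows.

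The analysis in [2] does not cover this case, because it needs the agent's belief to be the true posterior. It is not even clear that a small error stays harmless over a long horizon. A wrong state that fits the played arms slightly better than the true state gains an exponential advantage in likelihood. It then changes which arms are played, which can favor a third state, and so on.

We determine how far this process can go, and how fast. In Sec. 4, we bound the regret of `mTS` for any prior, any true state, and i.i.d. contexts. The error is amplified by a factor that grows from $\sqrt m$ to $m$ with the horizon and then grows no further. We also show that no such guarantee holds for arbitrary contexts. In Sec. 5, we construct instances that match the upper bound up to constants. To our knowledge, these are the first bounds on the regret of TS over a general finite model class that are sharp in the model error.

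## 2 Problem Formulation

Our notation follows [2]. There are finitely many arms $a\in\mathcal A$, contexts $x\in\mathcal X$, and $m\ge2$ latent states $s\in\mathcal S$. The true state $s_*$ is fixed and hidden. In round $t$, the agent sees $X_t$, plays $A_t$, and receives
$$R_t=\mu(A_t,X_t)+\eta_t,$$
where $\mu(a,x)\in[0,1]$ is the true mean reward in state $s_*$. Given everything that precedes it, the noise is $1$-sub-Gaussian: $\mathbb E[e^{y\eta_t}\mid\cdot\,]\le e^{y^2/2}$ for all $y\in\mathbb R$.

Except in Theorem 3, each $X_t$ is drawn independently of the past from a fixed distribution. This distribution is unknown and may depend on $s_*$. A problem without contexts is a special case.

The agent has an offline model $\hat\mu(a,x,s)\in[0,1]$. We assume only that it is accurate in the true state:
$$|\hat\mu(a,x,s_*)-\mu(a,x)|\le\varepsilon\qquad\text{for all }a,x.\tag{1}$$
The *$n$-round regret* is
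$$\mathcal R(n;s_*)=\mathbb E\Big[\sum_{t=1}^n\Big(\max_a\mu(a,X_t)-\mu(A_t,X_t)\Big)\Big].$$
When the true state is drawn from a prior $P_1$ and (1) holds for each state, the *Bayes regret* is $\mathcal{BR}(n)=\sum_sP_1(s)\mathcal R(n;s)$.

An error of size $\varepsilon$ takes about $\varepsilon^{-2}$ observations to detect, so we call $\tau=n\varepsilon^2$ the *effective horizon*. Our bounds depend on it through
$$\kappa=\kappa(m,\tau)=\min\big\{k\in[m]:\ (em/k)^k\ge\tau\ \text{ or }\ k=m\big\}.\tag{2}$$
The function $k\mapsto(em/k)^k$ increases from $em$ to $e^m$ on $[1,m]$.

## 3 Algorithms

Both algorithms below are due to Hong et al. [2]. We analyze the first and use the second as a benchmark.

### 3.1 Thompson Sampling with a Point Estimate (`mTS`)

For each state $s$, fix a greedy policy $a_s(x)\in\arg\max_a\hat\mu(a,x,s)$. We use a Gaussian likelihood with unit variance. In round $t$, `mTS` does the following:

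1. Compute $P_t(s)\propto P_1(s)\exp\big(-\frac12\sum_{\ell<t}(R_\ell-\hat\mu(A_\ell,X_\ell,s))^2\big)$.
2. Draw $B_t\sim P_t$, independently of $X_t$.
3. Play $A_t=a_{B_t}(X_t)$.

We write $H_t$ for the history before round $t$, including the sampled states. If $\varepsilon=0$, the noise is standard Gaussian, and the context distribution is the same in all states, then $P_t$ is the exact posterior.

### 3.2 UCB with a Point Estimate (`mmUCB`)

`mmUCB` follows the most optimistic state whose rewards have not fallen significantly below its predictions minus $\varepsilon$. By [2, Theorem 2], its regret is $2n\varepsilon+O(m+\sqrt{mn\log n})$ for arbitrary contexts.

Knowing $\varepsilon$ is not essential for such a bound. The policy $a_{s_*}$ is $2\varepsilon$-optimal, so for rewards in $[0,1]$, running `EXP3` [3] on the $m$ greedy policies gives regret $2n\varepsilon+O(\sqrt{mn\log m})$. Any further amplification of $\varepsilon$ is therefore a property of TS itself.

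## 4 Regret Analysis

### 4.1 Regret Decomposition

Let $\bar\mu(b,s)=\mathbb E[\hat\mu(a_b(X),X,s)]$ be the value that state $s$ assigns to the policy of state $b$. Define
$$v_s=\bar\mu(s,s),\qquad u_s=\bar\mu(s,s_*),\qquad e_s=v_s-u_s,\qquad v_*=v_{s_*}=u_{s_*}.$$
State $s$ *promises* $v_s$ and, up to $\varepsilon$, *delivers* $u_s$. By (1),
$$\mathcal R(n;s_*)\le2n\varepsilon+\mathbb E\Big[\sum_{t=1}^ne_{B_t}\Big]+\mathbb E\Big[\sum_{t=1}^n(v_*-v_{B_t})\Big].\tag{3}$$
The first sum is the cost of promises that are not kept. The second is the cost of promises that are too low. Optimism controls the second sum in a UCB analysis, and it averages to zero in a Bayesian analysis [4]. Neither argument is available here.

We track the disagreements with the true state,
$$d(b,s)=\bar\mu(b,s)-u_b,\qquad V_t(s)=\sum_{\ell<t}d(B_\ell,s)^2.$$
Let $N_t(s)=\sum_{\ell<t}\mathbb 1\{B_\ell=s\}$ and $Q(T,y)=\sum_{\ell\le T}(u_{B_\ell}-y)_+^2$. We have $d(s,s)=e_s$. Since $a_s$ is greedy, we also have $d(b,s)\le v_s-u_b$. Hence
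$$V_t(s)\ge N_t(s)\,e_s^2\qquad\text{and}\qquad V_t(s)\ge Q(t-1,v_s).\tag{4}$$
Thus evidence against a state accumulates when it breaks its promise, and when other states deliver more than it considers possible.

### 4.2 Key Steps in the Proofs

We outline the argument here. Complete proofs are in the appendix.

**Step 1: Sampled states fit the past.** We show that $V_t(B_t)=O(\varepsilon^2t)$ in all but a few rounds. By the first inequality in (4), a state then occupies at most an $O(\varepsilon^2/e_s^2)$ fraction of the rounds. This bounds the first sum in (3) by $O(n\varepsilon\sqrt m)$.

**Step 2: A good start.** The true state may eventually lose all of its weight. Before this happens, `mTS` is likely to spend $\varepsilon^{-2}$ rounds on states that deliver $v_*-O(\varepsilon\sqrt m)$, if the prior is uniform. We prove this with a potential that treats overpromising states separately and pools all pessimistic states into one term.

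**Step 3: Promises fall slowly.** Suppose that half of the first $T$ rounds delivered at least $y$. By the second inequality in (4), promises below $y-O(\varepsilon\sqrt q)$ are excluded until round $qT$. In the meantime, deliveries can fall below the permitted promises by some amount $\delta$. An amortization argument shows that these shortfalls satisfy $\sum_i\delta_i^2=O(m\varepsilon^2)$ over all stages together. After $k$ stages with $q\approx m/k$, promises have fallen by $O(\varepsilon\sqrt{mk})$. An averaging argument also finds a level within $O(m\varepsilon)$ of the start that stays protected forever.

**Step 4: They can fall this fast.** We build a staircase of $k$ levels with about $m/k$ states each, in which each level generates data that favor the next one.

### 4.3 Regret Bounds

Throughout, $c$, $C$ and $C_0$ are positive absolute constants. We begin with a bound for a fixed true state.

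**Theorem 1.** *Assume (1) and $P_1(s_*)>0$, and let $M=m+1/P_1(s_*)$. The regret of `mTS` satisfies*
$$\mathcal R(n;s_*)\le C\sqrt{nM\log M}+Cn\varepsilon\big(\sqrt M+\sqrt{m\kappa}\big).$$

The bound does not depend on the number of arms or contexts. For the uniform prior, $M=2m$. Averaging over the true state gives the same rate for every prior.

**Corollary 1.** *For any prior $P_1$, the Bayes regret of `mTS` satisfies*
$$\mathcal{BR}(n)\le C\sqrt{mn\log m}+Cn\varepsilon\sqrt{m\kappa}.$$

The second term dominates once $n\varepsilon^2\ge\log m$. Our next result shows that it cannot be improved.

**Theorem 2.** *Let $m\ge2$, $0<\varepsilon\le1/2$, and $n\varepsilon^2\ge C_0\log m$. There is an instance satisfying (1), with $m$ states, at most $m$ arms and no contexts, on which `mTS` has*
$$\mathcal R(n;s_*)\ge c\,n\min\{1,\varepsilon\sqrt{m\kappa}\}.$$
*This holds for any $1$-sub-Gaussian noise, and for any prior that has $P_1(s_*)\le1/2$ and is uniform on the other states.*

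In this range, the worst-case regret under the uniform prior is therefore
$$\Theta\big(n\min\{1,\varepsilon\sqrt{m\kappa}\}\big).$$
The worst-case Bayes regret has the same order: take $P_1(s_*)=1/2$ and let the model be exact in the other states. Ignoring the trivial cap of $1$ per round, the main regimes are as follows.

| Effective horizon $\tau=n\varepsilon^2$ | `mTS`, per round | `mmUCB`, cost of the error per round |
|---|---|---|
| $C_0\log m\le\tau\le m^{O(1)}$ | $\Theta(\varepsilon\sqrt m)$ | at most $2\varepsilon$ |
| $m\le\tau\le e^{\sqrt m}$, $m$ large | $\Theta\big(\varepsilon\sqrt{m\log\tau/\log m}\big)$ | at most $2\varepsilon$ |
| $\tau\ge e^m$, $m$ large | $\Theta(\varepsilon m)$ | at most $2\varepsilon$ |

The last row describes the limit on a single fixed instance. Changing the prior or inflating the assumed noise does not affect this limit.

**Corollary 2.** *Let $0<\varepsilon\le1/m$. There is an instance satisfying (1), with $m$ states, $m$ arms and no contexts, on which*
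$$\lim_{n\to\infty}\frac{\mathcal R(n;s_*)}n=\frac{(m-1)\varepsilon}{\sqrt8}$$
*for `mTS` with any full-support prior and any fixed variance in its Gaussian likelihood.*

Theorem 1 also gives a partial remedy. Suppose that `mTS` is reset to the uniform prior every $T$ rounds, where $\log m\le T\varepsilon^2\le m^{O(1)}$. Then each period has regret $O(T\varepsilon\sqrt m)$. Discarding data thus improves the long-run worst case by a factor of order $\sqrt m$.

Finally, the guarantees in [2] allow arbitrary contexts. Theorem 1 cannot be extended in this way.

**Theorem 3.** *Let $n$ be even, $0<\varepsilon\le1/2$, and $n\varepsilon^2\ge8\log(4n)$. There is an instance satisfying (1), with two states, two arms, and a deterministic context sequence that changes once, on which `mTS` with the uniform prior has $\mathcal R(n;s_*)\ge n/8$.*

At the smallest permitted $\varepsilon$, the regret of `mmUCB` on this instance is $O(\sqrt{n\log n})$.

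## 5 The Staircase Instance

We now describe the instance behind Theorem 2 and Corollary 2. Fix positive integers $k$ and $q$ with $kq\le m-1$. Let $D=\varepsilon\sqrt{q/8}$, and assume that $\varepsilon\le1/2$ and $kD\le1/2$.

There is one arm at level $0$, and there are $q$ arms at each of the levels $1,\dots,k$. An arm at level $j$ has true mean $\frac12-jD$. Each arm has an associated state at the same level. The true state $s_*$ is the one at level $0$, and its model overestimates every arm by $\varepsilon$. For a state $s$ at level $j\ge1$, the error $f_s(a)=\hat\mu(a,s)-\mu(a)$ is
$$f_s(a)=\begin{cases}-(r-1)D&\text{if $a$ is at level $j-r$, with $r\ge1$},\\ 2D&\text{if $a$ is the arm of $s$},\\ 0&\text{if $a$ is another arm at level $j$},\\ \varepsilon&\text{if $a$ is at a level greater than $j$}.\end{cases}$$
The remaining $m-1-kq$ states are copies of a state at level $k$. All means and predictions lie in $[0,1]$. Since $\varepsilon<3D$, each state strictly prefers its own arm.

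States at level $j+1$ predict the arms of level $j$ perfectly, while each state at level $j$ overrates its own arm. Playing level $j$ therefore moves the belief toward level $j+1$, whose arms are worse. The belief does not move back, because each new state makes its large error on only one of $q$ arms. Their average squared error on level $j+1$ is $4D^2/q=\varepsilon^2/2$, which is less than the $\varepsilon^2$ incurred by the earlier states. Each step multiplies the elapsed time by $O(q)$, and the total drop $kD$ is of order $\varepsilon\sqrt{mk}$ when $kq\approx m$.

The model of the true state in this instance ranks all arms correctly and gets every gap exactly right. Its only error is a constant offset.

## 6 Related Work

**Latent bandits.** Maillard and Mannor [1] introduced the problem, and Hong et al. [2] developed the algorithms that we study. Their analysis of `mmTS`, and the later analysis of TS with mixture priors [5], assume that the true model is drawn from the agent's prior. In our setting, the true reward function may lie outside the support of the prior.

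**Misspecified Thompson sampling.** The closest works are those of Dai [6] and Dai, Chen, and Qian [7], who study TS over a finite misspecified model class. They describe the long-run behavior of the belief and relate average regret to it. Our question is how large this regret can be in terms of the error, the number of models, and the horizon. Liu and Li [8] prove a $\Theta(\sqrt{n/p})$ rate for two well-specified models when the true one has small prior mass $p$. They use the fact that its inverse posterior mass is a martingale, and our potentials are built from the same odds. Simchowitz et al. [9] bound the effect of a wrong prior through total variation distance, which can equal one here for any $\varepsilon>0$. The split in (3) is standard and appears, for example, in Zhang [10].

**Misspecified Bayesian learning.** Economists have studied beliefs that are sustained by the data that they generate [11], including self-defeating learning by an overconfident agent [12]. Frick, Iijima, and Ishii [13] use fractional powers of posterior odds as supermartingales. They also show, by iterated elimination of states, that a very small misspecification can cause a large failure of learning. Lemma 1 uses the same supermartingale device, and our staircase is a quantitative bandit counterpart of such unraveling.

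**Error amplification.** In linear bandits, model error is amplified by about the square root of the dimension, for information-theoretic reasons [14]. Latent bandits have no such barrier. Krishnamurthy, Hadad, and Athey [15] give a simulated example in which the per-round regret of a misspecified linear UCB algorithm increases over time. For `mTS`, we obtain the worst-case rate of such deterioration and the level at which it ends.

## 7 Conclusions

We determined how latent-state Thompson sampling responds to error in its offline model. With i.i.d. contexts, it amplifies the error by $\Theta(\sqrt{m\kappa})$ in the worst case. This factor is of order $\sqrt m$ at polynomial effective horizons and of order $m$ at exponential ones. With arbitrary contexts, the amplification is unbounded even for two states. The agreement between the UCB and TS guarantees in [2] therefore depends on the agent's Bayesian model being correct.

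Our analysis uses a Gaussian likelihood, and we have not optimized the constants. Our lower bound uses up to $m$ arms, which fits the regime of [2], where arms outnumber states. The sharp rate with far fewer arms than states remains open.

## A Proofs

We let `mTS` run for infinitely many rounds. The constant $C$ may change from line to line. For $G\subseteq\mathcal S$, let $L_t(G)=P_t(G)/P_t(s_*)$, and write $L_t(s)$ for singletons. The upper bound rests on the following one-step inequality. The exponent $3/4$ is below $1$, which makes the odds contract, and above $1/2$, which makes the tail bound (9) integrable.

**Lemma 1.** *Let $G\subseteq\mathcal S$, $b\in\mathcal S$, and $z\ge0$. Suppose that $z=0$, or that $d(b,s)\ge z$ for all $s\in G$, or that $d(b,s)\le-z$ for all $s\in G$. Then*
$$\mathbb E\big[L_{t+1}(G)^{3/4}\mid H_t,B_t=b\big]\le e^{4\varepsilon^2-z^2/22}\,L_t(G)^{3/4}.$$

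*Proof.* Condition on $H_t$ and $B_t=b$. We may assume that $L_t(G)>0$. Define
$$\phi_s=\hat\mu(A_t,X_t,s)-\hat\mu(A_t,X_t,s_*),\qquad\beta=\mu(A_t,X_t)-\hat\mu(A_t,X_t,s_*),\qquad\zeta=\beta+\eta_t.$$
Both $\phi_s$ and $\beta$ are functions of $X_t$, with $|\phi_s|\le1$, $\mathbb E\phi_s=d(b,s)$, and $|\beta|\le\varepsilon$. The update rule gives
$$Y:=\frac{L_{t+1}(G)}{L_t(G)}=\sum_{s\in G}\frac{P_t(s)}{P_t(G)}\,e^{\phi_s\zeta-\phi_s^2/2}.$$
Choose $\gamma=\pm z/8$ so that $\gamma\,d(b,s)\ge z^2/8$ on $G$, and let $\xi=\beta+\gamma$. By Hölder's inequality,
$$\mathbb E[Y^{3/4}]\le\big(\mathbb E[Ye^{-\xi\zeta}]\big)^{3/4}\big(\mathbb E[e^{3\xi\zeta}]\big)^{1/4}.$$

For the first factor, sub-Gaussianity gives
$$\mathbb E\big[e^{(\phi_s-\xi)\zeta-\phi_s^2/2}\mid X_t\big]\le e^{(\phi_s-\xi)\beta+(\phi_s-\xi)^2/2-\phi_s^2/2}=e^{-\gamma\phi_s+(\gamma^2-\beta^2)/2}.$$
Hoeffding's lemma gives $\mathbb E e^{-\gamma\phi_s}\le e^{-\gamma d(b,s)+\gamma^2/2}$. Hence $\mathbb E[Ye^{-\xi\zeta}]\le e^{-z^2/8+\gamma^2}=e^{-7z^2/64}$.

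For the second factor, we use $12\beta\gamma\le8\beta^2+\frac92\gamma^2$ to get
$$\log\mathbb E[e^{3\xi\zeta}\mid X_t]\le3\xi\beta+\tfrac92\xi^2=\tfrac{15}2\beta^2+12\beta\gamma+\tfrac92\gamma^2\le16\varepsilon^2+\tfrac9{64}z^2.$$
Together, $\mathbb E[Y^{3/4}]\le e^{4\varepsilon^2-3z^2/64}$, and $3/64\ge1/22$. ∎

### A.1 Proof of Theorem 1

It suffices to prove that
$$\mathcal R(n;s_*)\le Cn\varepsilon\big(\sqrt M+\sqrt{m\kappa}\big)\qquad\text{when }\tau=n\varepsilon^2\ge\log M.\tag{5}$$
Indeed, if $\tau<\log M$, then (1) also holds with $\varepsilon'=\sqrt{(\log M)/n}$. Let $\kappa'=\kappa(m,\log M)$. If $\log M\le em$, then $\kappa'=1$. Otherwise, $m\kappa'\le m^2\le e^{em}<M$. In both cases $m\kappa'\le M$, so (5) applied to $\varepsilon'$ gives a regret of at most $C\sqrt{nM\log M}$.

From now on, $\tau\ge\log M$. Since $M\ge3$, this implies $\tau\ge1$.

**Lemma 2.** *For all $t$ and $y$, we have $\mathbb P(V_t(B_t)>y)\le Me^{4\varepsilon^2t-y/22}$.*

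*Proof.* Apply Lemma 1 in each round with $G=\{s\}$ and $z=|d(b,s)|$. This gives
$$\mathbb E\big[L_t(s)^{3/4}e^{V_t(s)/22}\big]\le e^{4\varepsilon^2t}L_1(s)^{3/4}.$$
We have $P_t(s)\le\min\{1,L_t(s)\}\le L_t(s)^{3/4}$, and $V_t(s)$ is determined by $H_t$. Therefore
$$\mathbb P(B_t=s,\ V_t(s)>y)\le e^{4\varepsilon^2t-y/22}L_1(s)^{3/4}.$$
Finally, $\sum_sL_1(s)^{3/4}\le\sum_s(1+L_1(s))=M$. ∎

**Lemma 3.** *We have $\mathbb E\big[\sum_{t\le n}e_{B_t}\big]\le201\,n\varepsilon\sqrt m$.*

*Proof.* States with $e_s\le\varepsilon\sqrt m$ contribute at most $n\varepsilon\sqrt m$ in total. Fix any other state $s$, and let
$$r=\frac{e_s}{\varepsilon\sqrt m}>1,\qquad y=22\big(5\tau+\log(ne_s^2)\big).$$
By (4), at most $1+y/e_s^2$ rounds have $B_t=s$ and $V_t(s)\le y$. By Lemma 2, the expected number of rounds $t\le n$ with $B_t=s$ and $V_t(s)>y$ is at most $Me^{-\tau}/e_s^2\le1/e_s^2$. Since $e_s\le1$, state $s$ contributes at most $(2+y)/e_s$.

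Now $\log(ne_s^2)=\log\tau+\log m+2\log r\le4\tau r$, so $2+y\le200\tau r$. The contribution of $s$ is thus at most $200\,n\varepsilon/\sqrt m$. Summing over $s$ completes the proof. ∎

It remains to bound the last sum in (3). The next lemma is Step 2 of the outline.

**Lemma 4.** *Let $0<\Delta\le1$ be such that $\lambda:=\Delta^2/(960M\varepsilon^2)\ge1$. There is a stopping time $\nu$ with the following properties.*

*(a) $\mathbb E\nu\le CM/\varepsilon^2$.*

*(b) The expected number of rounds $t<\nu$ with $v_{B_t}<v_*-\Delta$ is at most $C\lambda^{-3/4}/\varepsilon^2$.*

*(c) With probability at least $1-C\lambda^{-3/4}$, at least $\varepsilon^{-2}$ rounds $t<\nu$ have $u_{B_t}\ge v_*-2\Delta$.*

*Proof.* The assumptions imply that $\varepsilon^2\le1/2880$. Partition the states into pessimistic, overpromising, and good ones:
$$\mathcal P=\{s:v_s<v_*-\Delta\},\qquad\mathcal O=\{s\notin\mathcal P:u_s<v_*-2\Delta\},\qquad\mathcal G=\mathcal S\setminus(\mathcal P\cup\mathcal O).$$
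Then $s_*\in\mathcal G$. Let $p_t=L_t(\mathcal P)/M$ and $o_t=L_t(\mathcal O)/M$, and define the potential
$$\Psi_t=\sum_{s\in\mathcal O}L_t(s)^{3/4}+Mp_t^{3/4}.$$
Subadditivity and concavity of $y\mapsto y^{3/4}$, together with $|\mathcal O|\le M$, give
$$P_t(\mathcal P\cup\mathcal O)\le L_t(\mathcal P\cup\mathcal O)^{3/4}\le\Psi_t\le M\big(o_t^{3/4}+p_t^{3/4}\big).\tag{6}$$
In particular, $\Psi_1\le2M$.

Let $J_t$ be the number of rounds $\ell<t$ with $B_\ell\in\mathcal G$. Let $\nu$ be the first $t$ at which $J_t=\lceil\varepsilon^{-2}\rceil$ or $p_t>\lambda$. Set $w_t=(1-5\varepsilon^2)^{J_t}$. For $t\le\nu$, we have $w_t\ge e^{-6}$.

We first bound the drift of $w_t\Psi_t$. If $b\in\mathcal O$, then $d(b,b)>\Delta$. If $s\in\mathcal P$, then $d(s_*,s)<-\Delta$. Apply Lemma 1 to each term of $\Psi_t$, with $z=\Delta$ in these two cases and $z=0$ otherwise. Since $e^{-\Delta^2/22}\le1-\Delta^2/24$,
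$$\mathbb E[\Psi_{t+1}\mid H_t,B_t=b]\le e^{4\varepsilon^2}\Big(\Psi_t-\frac{\Delta^2}{24}\psi_t(b)\Big),$$
where $\psi_t(b)=L_t(b)^{3/4}$ for $b\in\mathcal O$, $\psi_t(s_*)=Mp_t^{3/4}$, and $\psi_t(b)=0$ otherwise. Let $\bar\psi_t=\sum_bP_t(b)\psi_t(b)$. Using $1-5\varepsilon^2\ge1/2$ and $\Delta^2/48=20M\lambda\varepsilon^2$, we obtain
$$\mathbb E[w_{t+1}\Psi_{t+1}\mid H_t]\le w_te^{4\varepsilon^2}\big(\Psi_t-5\varepsilon^2P_t(\mathcal G)\Psi_t-20M\lambda\varepsilon^2\bar\psi_t\big).\tag{7}$$

Next we bound $\bar\psi_t$ from below. By convexity,
$$\bar\psi_t=P_t(s_*)\Big(\sum_{s\in\mathcal O}L_t(s)^{7/4}+Mp_t^{3/4}\Big)\ge P_t(s_*)M\big(o_t^{7/4}+p_t^{3/4}\big).$$
Let $t<\nu$, so that $p_t\le\lambda$. Keeping only the second term gives $\bar\psi_t\ge\lambda^{-1/4}P_t(\mathcal P)$. Keeping both terms and using (6) gives
$$\bar\psi_t\ge\frac{P_t(s_*)M}{\lambda}\big(o_t^{7/4}+p_t^{7/4}\big)\ge\frac{P_t(s_*)M}{2\lambda}(o_t+p_t)\big(o_t^{3/4}+p_t^{3/4}\big)\ge\frac{P_t(\mathcal P\cup\mathcal O)\,\Psi_t}{2M\lambda}.$$
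Apply each of these two bounds to half of the last term in (7). The bracket in (7) is then at most $(1-5\varepsilon^2)\Psi_t-10M\lambda^{3/4}\varepsilon^2P_t(\mathcal P)$. Since $e^{4\varepsilon^2}(1-5\varepsilon^2)\le1-\varepsilon^2$, inequality (6) yields, for $t<\nu$,
$$\mathbb E[w_{t+1}\Psi_{t+1}\mid H_t]\le w_t\Psi_t-e^{-6}\varepsilon^2\big(P_t(\mathcal P\cup\mathcal O)+10M\lambda^{3/4}P_t(\mathcal P)\big).$$

Sum over $t<\min\{\nu,T\}$, take expectations, and let $T\to\infty$. By monotone convergence,
$$\mathbb E\,\#\{t<\nu:B_t\notin\mathcal G\}\le\frac{2e^6M}{\varepsilon^2},\qquad\mathbb E\,\#\{t<\nu:B_t\in\mathcal P\}\le\frac{e^6\lambda^{-3/4}}{5\varepsilon^2}.$$
These bounds prove (a) and (b). In particular, $\nu$ is finite almost surely, and Fatou's lemma gives $\mathbb E[w_\nu\Psi_\nu]\le2M$. If $p_\nu>\lambda$, then $w_\nu\Psi_\nu\ge e^{-6}M\lambda^{3/4}$, so this event has probability at most $2e^6\lambda^{-3/4}$. Otherwise $J_\nu\ge\varepsilon^{-2}$, which proves (c). ∎

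Step 3 is deterministic. It uses only (4) and $|e_s|\le1$.

**Lemma 5.** *Fix $\rho>0$, an integer $T_0\ge\rho^{-2}$, a real number $y_0$, and a sequence of states $(B_t)_{t\ge1}$. Call round $t$ regular if $V_t(B_t)\le\rho^2\max\{t,T_0\}$. Suppose that at most $T_0$ rounds are irregular and that $Q(T_0,y_0)>8\rho^2T_0$.*

*(a) For each $k\in[m]$, every regular round with $T_0<t\le(8m/k)^kT_0$ has $v_{B_t}>y_0-9\rho\sqrt{mk}$.*

*(b) Every regular round $t>T_0$ has $v_{B_t}>y_0-32\rho m$.*

*Proof.* Let $\omega_s=\min\{1,2\rho^2/e_s^2\}$, with $\omega_s=1$ when $e_s=0$. Define
$$F(y,z)=\sum_s\omega_s\,\mathbb 1\{v_s\ge y,\ u_s<z\}.$$
For integers $T\ge T_0$ and $T'\ge8T$, say that $y$ is *protected on* $(T,T']$ if $Q(T,y)>\rho^2T'$. In that case, by (4), every regular round in $(T,T']$ has $v_{B_t}>y$. By assumption, $y_0$ is protected on $(T_0,8T_0]$.

We claim that, for any integer $q\ge8$,
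$$y\text{ protected on }(T,T']\ \text{ and }\ F(y,z)\le\tfrac14\quad\Longrightarrow\quad z-2\rho\sqrt q\ \text{ protected on }(T',qT'].\tag{8}$$
Suppose that state $s$ is sampled in $N\ge1$ regular rounds of $(T,T']$. Applying (4) in the last of them gives $Ne_s^2\le\rho^2T'+1\le2\rho^2T'$. Hence $N\le\omega_sT'$. It follows that at most $F(y,z)T'\le T'/4$ regular rounds of $(T,T']$ have $u_{B_t}<z$. The first $T$ rounds and the irregular rounds together number at most $T'/4$. So at least $T'/2$ of the first $T'$ rounds have $u_{B_t}\ge z$. Therefore $Q(T',z-2\rho\sqrt q)\ge2\rho^2qT'$, which proves (8).

*Part (a).* Let $q=\lceil8m/k\rceil\le9m/k$, and let $T_i=8q^{i-1}T_0$ for $i\ge1$. Given $y_i$, let $\delta_i$ be the least $\delta\ge0$ with $F(y_i,y_i-\delta)\le1/4$. It exists because this function of $\delta$ is nonincreasing, right-continuous, and eventually zero. Set
$$y_{i+1}=y_i-\delta_i-2\rho\sqrt q.$$
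By (8) and induction, $y_i$ is protected on $(T_i,T_{i+1}]$ for all $i\ge0$.

The intervals $I_i=[y_i-\delta_i,y_i]$ are disjoint. If $\delta_i>0$, then by minimality the states with $I_i\subseteq[u_s,v_s]$ have total weight $\sum\omega_s>1/4$. The intervals contained in a given $[u_s,v_s]$ have total length at most $|e_s|$. Consequently,
$$\sum_i\delta_i^2\le4\sum_s\omega_s\sum_{i:\,I_i\subseteq[u_s,v_s]}\delta_i^2\le4\sum_s\omega_se_s^2\le8m\rho^2.$$
By the Cauchy–Schwarz inequality,
$$y_0-y_k\le\rho\sqrt{8mk}+2k\rho\sqrt q\le9\rho\sqrt{mk}.$$
The $y_i$ decrease and $T_{k+1}\ge(8m/k)^kT_0$, so (a) follows.

*Part (b).* Let $q=8$ and $h=2\sqrt8\rho$. Since $\omega_s|e_s|\le\sqrt2\rho$,
$$\int_{\mathbb R}F(y,y+h)\,dy=\sum_s\omega_s(e_s+h)_+\le m(\sqrt2\rho+h)<8m\rho.$$
Hence some $y\in[y_0-32\rho m,\,y_0]$ has $F(y,y+h)\le1/4$. This $y$ is protected on $(T_0,8T_0]$, because $y\le y_0$. By (8) with $z=y+h$, it is protected on $(8^iT_0,8^{i+1}T_0]$ for every $i\ge0$. ∎

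We now combine the lemmas. Let $\Delta_0=\varepsilon\sqrt{960M}$ and fix $\Delta\in[\Delta_0,1]$, if this interval is nonempty. Take $\lambda=(\Delta/\Delta_0)^2$ and $\nu$ from Lemma 4. Set
$$\rho^2=110\varepsilon^2,\qquad T_0=\lceil M\lambda/\varepsilon^2\rceil,\qquad y_0=v_*-3\Delta,\qquad\Gamma=32\rho\sqrt{m\kappa}.$$
By Lemma 2, round $t$ is irregular with probability at most $Me^{-\varepsilon^2\max\{t,T_0\}}$. The total number $Z$ of irregular rounds therefore satisfies
$$\mathbb EZ\le Me^{-M\lambda}(T_0+\varepsilon^{-2})\le\frac{2M^2\lambda e^{-M\lambda}}{\varepsilon^2}\le\frac2{\lambda\varepsilon^2}.$$
Let $E$ be the event that $Z\le T_0$, that $\nu\le T_0$, and that the conclusion of Lemma 4(c) holds. By Markov's inequality and Lemma 4, $\mathbb P(\bar E)\le C\lambda^{-3/4}$.

On $E$, we have
$$Q(T_0,y_0)\ge Q(\nu-1,y_0)\ge\Delta^2/\varepsilon^2=960M\lambda>8\rho^2T_0.$$
By (4), every regular round $t\in[\nu,T_0]$ then has $v_{B_t}>y_0$. Moreover, the assumptions of Lemma 5 hold. If $\kappa<m$, then $(8m/\kappa)^\kappa T_0\ge\tau/\varepsilon^2=n$, and we use part (a) with $k=\kappa$. If $\kappa=m$, we use part (b). In both cases, every regular round $t\in[\nu,n]$ has $v_{B_t}>y_0-\Gamma$.

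So a round $t\le n$ can have $v_*-v_{B_t}>\Gamma+3\Delta$ only if $E$ fails, the round is irregular, or it is counted in Lemma 4(b). Since $\varepsilon^{-2}\le n$,
$$\mathbb E\,\#\{t\le n:\ v_*-v_{B_t}>\Gamma+3\Delta\}\le Cn\lambda^{-3/4}=Cn(\Delta_0/\Delta)^{3/2}.\tag{9}$$
The count is at most $n$ for $\Delta<\Delta_0$, and it is zero for $\Delta>1$. Since $\Gamma$ does not depend on $\Delta$, integrating gives
$$\mathbb E\Big[\sum_{t=1}^n(v_*-v_{B_t})\Big]\le n\Gamma+3n\Delta_0+Cn\int_{\Delta_0}^\infty(\Delta_0/\Delta)^{3/2}\,d\Delta\le Cn\varepsilon\big(\sqrt{m\kappa}+\sqrt M\big).$$
Together with (3) and Lemma 3, this proves (5). ∎

### A.2 Proof of Corollary 1

When the true state is drawn from $P_1$, we have $\mathbb EM\le2m$. The functions $\sqrt y$ and $\sqrt{y\log y}$ are increasing and concave for $y>1$. The claim follows from Theorem 1 by Jensen's inequality. ∎

### A.3 Proof of Theorem 2

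We first bound the time that `mTS` spends above the bottom of the staircase.

**Lemma 6.** *Consider the instance of Sec. 5 with a prior as in Theorem 2. Let $\tau=n\varepsilon^2\ge1$ and $\Lambda=\log(m^{3/2}\tau)$. Then*
$$\mathcal R(n;s_*)\ge nkD\Big(1-\frac{26\Lambda(4q)^{k-1}}\tau\Big).$$

*Proof.* Put $f_{s_*}\equiv\varepsilon$. The belief satisfies $P_t(s)\propto P_1(s)W_t(s)$, where
$$\log W_t(s)=\sum_{\ell<t}\big(f_s(A_\ell)\eta_\ell-f_s(A_\ell)^2/2\big).$$
Fix a state $s$ at level $j<k$. Let $s_1,\dots,s_q$ be the states associated with the arms of level $j+1$, and define
$$Y_t=\log W_t(s)-\frac1q\sum_{i=1}^q\log W_t(s_i).$$
We have $P_1(s)\le mP_1(s_i)$ for each $i$. The AM–GM inequality thus gives $P_t(s)\le me^{Y_t}$.

Let $h$ be the error of $s$ on its own arm, so that $h=\varepsilon$ if $j=0$ and $h=2D$ otherwise. The increment of $Y_t$ has the form $g\eta_t-\alpha$, where $g$ and $\alpha$ depend on the played arm as follows.

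| Played arm | $g$ | $\alpha$ | Upper bound on $g^2/8-\alpha/2$ |
|---|---|---|---|
| level $j-r$, $r\ge1$ | $D$ | $-(2r-1)D^2/2$ | $rh^2/8$ |
| arm of $s$ | $h$ | $h^2/2$ | $-h^2/8$ |
| another arm at level $j$ | $0$ | $0$ | $0$ |
| level $j+1$ | $\varepsilon-2D/q\in[0,\varepsilon]$ | $\varepsilon^2/4$ | $0$ |
| level greater than $j+1$ | $0$ | $0$ | $0$ |

Let $N_t^{(i)}$ be the number of plays at level $i$ before round $t$, and let
$$U_t=N_t(s)-\sum_{r=1}^jrN_t^{(j-r)}.$$
By sub-Gaussianity and the last column of the table,
$$\mathbb E\exp\big(Y_t/2+h^2U_t/8\big)\le1.\tag{10}$$
Since $P_t(s)\le\sqrt{P_t(s)}\le\sqrt m\,e^{Y_t/2}$, it follows that
$$\mathbb P(B_t=s,\ U_t>y)\le\sqrt m\,e^{-h^2y/8}.$$
Take $y=8\Lambda/h^2$. The expected number of rounds $t\le n$ with $B_t=s$ and $U_t>y$ is at most $1/(m\varepsilon^2)$. The number of rounds $t\le n$ with $B_t=s$ and $U_t\le y$ is at most $1+y+\sum_rrN_{n+1}^{(j-r)}$, as seen from the last such round.

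Let $n_j=\mathbb EN_{n+1}^{(j)}$, and sum these bounds over the states of level $j$. We have $h^2=q\varepsilon^2/2$ for $j\ge1$, as well as $q=8D^2/\varepsilon^2\le2/\varepsilon^2$ and $\Lambda\ge1$. Therefore
$$n_j\le\frac{19\Lambda}{\varepsilon^2}+q\sum_{r=1}^jr\,n_{j-r}\qquad(0\le j<k).\tag{11}$$
Since $q\sum_{r\ge1}r(4q)^{-r}\le4/9$, induction gives $n_j\le19\Lambda(4q)^j/\varepsilon^2$. Hence $\sum_{j<k}n_j\le26\Lambda(4q)^{k-1}/\varepsilon^2$. Every remaining round plays an arm at level $k$ and has regret $kD$. ∎

We now choose
$$k=\max\{1,\lfloor(\kappa-1)/8\rfloor\},\qquad q=\lfloor(m-1)/k\rfloor.$$
Then $k\ge\kappa/16$ and $q\ge m/(4k)$, so $kD\ge\varepsilon\sqrt{m\kappa/512}$. We claim that, for a large enough $C_0$,
$$52\Lambda(4q)^{k-1}\le\tau.\tag{12}$$
If $\kappa\le8$, then $k=1$ and (12) follows from $\tau\ge C_0\log m$.

If $\kappa\ge9$, then $8k\le\kappa-1$, and (2) gives $\tau>(em/(8k))^{8k}$. Also, $(ey/8)^4\ge4y$ for all $y\ge8$. Taking $y=m/k\ge q$ shows that $(4q)^k\le\sqrt\tau$. Moreover $\tau>em$, so $\Lambda\le\frac52\log\tau$, and thus $52\Lambda\le\sqrt\tau$ when $C_0$ is large. This proves (12).

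If $kD>1/2$, lower $q$ one unit at a time down to $1$, and then lower $k$, stopping as soon as $kD=k\varepsilon\sqrt{q/8}\le1/2$. This happens at the latest when $k=q=1$. Each step preserves (12) and reduces $kD$ by a factor of at most $2$, so the final value exceeds $1/4$.

In either case the instance is valid, and Lemma 6 gives
$$\mathcal R(n;s_*)\ge\frac n2\min\Big\{\frac14,\ \varepsilon\sqrt{\frac{m\kappa}{512}}\Big\}.\qquad∎$$

### A.4 Proof of Corollary 2

Take the staircase with $q=1$ and $k=m-1$. It is valid because $\varepsilon\le1/m$. With likelihood variance $\sigma^2$, the belief satisfies $P_t(s)\propto P_1(s)W_t(s)^{1/\sigma^2}$. In the notation of Lemma 6, we have $P_t(s)\le\min\{1,c_1e^{Y_t/\sigma^2}\}$, where $c_1$ depends only on the prior.

Let $\gamma=\min\{1,\sigma^{-2}\}$. Raising the last bound to the power $\gamma\sigma^2/2\le1$ gives $P_t(s)\le c_2e^{\gamma Y_t/2}$, with $c_2$ independent of $t$. Inequality (10) holds however the arms are chosen. By Jensen's inequality,
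$$\mathbb P(B_t=s,\ U_t>y)\le c_2e^{-\gamma h^2y/8}.$$
Take $y=8(\log n)/(\gamma h^2)$. The counting argument of Lemma 6 then gives (11) with its first term replaced by $O(\log n)$, where the implied constant does not depend on $n$. Thus $n_j=O(\log n)$ for all $j<k$, and $\mathcal R(n;s_*)/n\to kD=(m-1)\varepsilon/\sqrt8$. ∎

### A.5 Proof of Theorem 3

The context is $x_1$ in the first $n/2$ rounds and $x_2$ afterwards. The true means of the two arms, and the predictions of the states $s_*$ and $s'$, are as follows.

| Context | $\mu$ | $\hat\mu(\cdot,\cdot,s_*)$ | $\hat\mu(\cdot,\cdot,s')$ |
|---|---|---|---|
| $x_1$ | $(\frac12,\frac12)$ | $(\frac12+\varepsilon,\frac12+\varepsilon)$ | $(\frac12,\frac12)$ |
| $x_2$ | $(1,\frac12)$ | $(1,\frac12)$ | $(0,\frac12)$ |

After the first half, the odds of $s_*$ against $s'$ are
$$\Omega=\exp\Big(\varepsilon\sum_{t\le n/2}\eta_t-n\varepsilon^2/4\Big),$$
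and sub-Gaussianity gives $\mathbb E\sqrt\Omega\le e^{-n\varepsilon^2/16}$.

In context $x_2$, state $s'$ plays the second arm, on which the two states agree. The odds therefore do not change until $s_*$ is sampled. The probability that $s_*$ is ever sampled in the second half is at most
$$\mathbb E\min\{1,n\Omega\}\le\sqrt n\,e^{-n\varepsilon^2/16}\le\tfrac12.$$
If it is never sampled, each of the last $n/2$ rounds has regret $1/2$. Hence $\mathcal R(n;s_*)\ge n/8$. ∎
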